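\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{Gap}}
\newcommand{\diam}{\operatorname{diam}}

\title{The price of random walk updates in Metropolis-within-Gibbs under log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secchi and Zanella proved that, for log-concave targets, replacing the scalar updates of the Gibbs sampler by tuned Random Walk Metropolis (RWM) steps reduces the spectral gap by at most a constant factor. Their bound on this factor exceeds $10^{13}$. We determine how far the result can be improved, both in the constant and in the size of the updated blocks.
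For scalar updates, a factor $7$ can always be achieved, and no choice of symmetric proposals achieves a factor $6$.
For blocks of fixed size $k\ge2$, no constant factor is possible: the optimal worst-case factor has order $\log\kappa$, where $\kappa$ is the condition number. Gaussian proposals matched to the conditional covariance lose a factor of order $\kappa^{(k-1)/2}$, and for $k=2$ the best Gaussian proposals lose a factor of order $\kappa^{1/3}$. Each of these three rates is proved by matching upper and lower bounds. We also exhibit a log-concave density on the plane for which no RWM chain is geometrically ergodic.
\end{abstract}

\section{Introduction}

The random-scan Gibbs sampler (GS) explores a distribution $\pi$ on $\R^d$ by redrawing a randomly chosen block of coordinates from its conditional law. When this draw is unavailable, it is commonly replaced by one Random Walk Metropolis (RWM) step, which gives the Metropolis-within-Gibbs (MwG) algorithm. We call the worst-case ratio between the spectral gaps of GS and MwG the \emph{price} of the replacement.

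\citet{SZ} showed that the price is finite for log-concave targets, provided that blocks are single coordinates and proposal variances are comparable to conditional variances. This yields a spectral gap of order at least $1/(\kappa d)$ for targets with condition number $\kappa$. Two questions remain. First, their bound on the price is above $10^{13}$ for every tuning, while the slowdown seen in simulations is modest. What is the true constant? Second, coordinates are often updated in small blocks. Does a bound free of $\kappa$ survive if conditional variances are replaced by conditional covariance matrices, or by some better tuning?

We answer both questions. The following table gives the price for blocks of fixed size $k$ and large $\kappa$.
\begin{center}
\begin{tabular}{lccc}
\hline
Proposal increments & $k=1$ & $k=2$ & $k\ge3$\\
\hline
Gaussian, matched to the covariance & $\le20$ & $\Theta(\kappa^{1/2})$ & $\Theta(\kappa^{(k-1)/2})$\\
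Best multiple of the covariance & $\le20$ & $\Theta(\kappa^{1/2})$ & $\Theta(\kappa)$\\
Best Gaussian law & $\le20$ & $\Theta(\kappa^{1/3})$ & $\Omega(\kappa^{(k-1)/(k+1)})$\\
Best symmetric law & in $(6,7]$ & $\Theta(\log\kappa)$ & $\Theta(\log\kappa)$\\
\hline
\end{tabular}
\end{center}
So the constant-factor comparison holds with a small constant for scalar updates, and fails already for pairs. For $k\ge4$, covariance matching even violates the bound $\Omega(1/(\kappa d))$.

The starting point is the inequality of \citet[Theorem 2]{QJW},
\begin{equation}\label{eq:decomp}
\gap(P^{\mathrm{MwG}})\ge\Big[\inf_{m,x_{-m}}\gap(P_m^{x_{-m}})\Big]\cdot\gap(P^{\mathrm{GS}}),
\end{equation}
where $P_m^{x_{-m}}$ are the reversible conditional kernels. It is attained by products of identical blocks, so our task is to find the worst-case gap of RWM in dimension $k$. We estimate Dirichlet forms directly, since Cheeger's inequality would lose both the constants and the exponents. The obstruction for $k\ge2$ is that the level sets of a convex function can become sharply pointed, and can point in about $\log\kappa$ different directions as the level grows.

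Explicit bounds for RWM on special one-dimensional log-concave targets go back to \citet{JY}. In dimension $k$, \citet{ALPW} proved a gap of order at least $1/(\kappa k)$ for small isotropic steps. This is the bound used for block updates by \citet{ALZ}, \citet{ARZ} and \citet[Remark 29]{Qin}. Matching the proposal to the target covariance is standard practice \citep{HST}. \citet{HL} showed that linear preconditioning cannot always reduce $\kappa$; our upper bounds concern the gap itself and cover all step sizes. That narrowing ridges can destroy geometric ergodicity is known from \citet{RT96} and \citet{JH}. Our example is log-concave and defeats all symmetric increment laws at once, including singular ones.

The proofs borrow several classical ideas: the exponential drift functions of \citet{MT}, the solvability of the independence sampler \citep{Liu}, the level-set decomposition used for slice samplers \citep{LR}, the local averaging of \citet{KLS}, and the path method \citep{DS}.

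We write $|K|$ for the volume of a set and $B(x,r)$ for a closed Euclidean ball. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $k$, unless stated otherwise. Probability measures are identified with their densities.

\section{Sharp spectral gap bounds for RWM}

In this section we bound the gap of RWM from both sides, first on the line (Theorem \ref{thm:one}) and then in fixed dimension $k\ge2$ (Theorem \ref{thm:block}).

\subsection{Main results}

Let $\pi\propto e^{-U}$ be a density on $\R^k$, and let $Q$ be a probability measure on $\R^k$ that is invariant under $z\mapsto-z$. From $x$, the RWM chain draws $Z\sim Q$ and moves to $x+Z$ with probability $\min\{1,\pi(x+Z)/\pi(x)\}$. Its Dirichlet form is $\mathcal E(f)=\frac12\int D_z(f)\,Q(dz)$, where
\[
D_z(f)=\int\big(f(x+z)-f(x)\big)^2\min\{\pi(x),\pi(x+z)\}\,dx .
\]

\begin{definition}
The \emph{spectral gap} is $\gap(\pi,Q)=\inf_f\mathcal E(f)/\var_\pi(f)$, where $f$ ranges over non-constant functions in $L^2(\pi)$. The gap of any other reversible kernel is defined in the same way.
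\end{definition}

By density, the infimum may be restricted to bounded $f$. This quantity is the right spectral gap. It is never smaller than the absolute gap, and the two agree for Gaussian $Q$, because the kernel is then positive \citep[Proposition 1]{SZ}.

On the line we use the same hypothesis as \citet{SZ}.

\begin{assumption}\label{ass:one}
The potential $U:\R\to\R$ is strictly convex and $C^1$.
\end{assumption}

For $\ell>0$, let $I_\ell$ be the superlevel set of $\pi$ that has length $\ell$, and let $\pi^*(\ell)$ be the value of $\pi$ at its endpoints. Set $A=3.15$, and let $a(\pi)$ be the smallest $\ell$ such that
\begin{equation}\label{eq:width}
\frac{\pi(I_\ell)}{\ell\,\pi^*(\ell)}=\frac{e^A-1}{A}.
\end{equation}
It exists because the left side is continuous, tends to $1$ as $\ell\to0$, and tends to infinity as $\ell\to\infty$.

\begin{theorem}\label{thm:one}
Let $k=1$.
\begin{enumerate}
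\item[(a)] Under Assumption \ref{ass:one}, the uniform law $Q$ on $[-a(\pi),a(\pi)]$ satisfies $\gap(\pi,Q)\ge1/7$.
\item[(b)] Under Assumption \ref{ass:one}, $\gap\big(\pi,\N(0,3.5^2\var(\pi))\big)\ge1/20$.
\item[(c)] If $\pi$ is close enough in $L^1$ to the standard exponential density, then $\sup_Q\gap(\pi,Q)<1/6$, where the supremum is over all symmetric laws. This includes targets whose potential is strongly convex and has a Lipschitz derivative.
\end{enumerate}
\end{theorem}

\begin{definition}
$\C_k(\kappa)$ is the class of densities $\pi\propto e^{-U}$ on $\R^k$ such that $U$ is $\mu$-strongly convex and $L$-smooth (that is, $\nabla U$ is $L$-Lipschitz) for some $\mu,L>0$ with $L/\mu\le\kappa$. The covariance matrix of $\pi$ is denoted by $\Sigma_\pi$.
\end{definition}

\begin{theorem}\label{thm:block}
Let $k\ge2$ and $\kappa\ge3$.
\begin{enumerate}
\item[(a)] For $0<c\le\bar c$, with constants that depend only on $k$ and $\bar c$,
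\[
\inf_{\pi\in\C_k(\kappa)}\gap\big(\pi,\N(0,c\Sigma_\pi)\big)\asymp\frac{c}{(1+c\kappa)^{(k-1)/2}} .
\]
Moreover,
\[
\inf_{\pi\in\C_k(\kappa)}\ \sup_{c>0}\ \gap\big(\pi,\N(0,c\Sigma_\pi)\big)\asymp\kappa^{-\min\{1,(k-1)/2\}} .
\]
\item[(b)] With $\Gamma$ ranging over all covariance matrices,
\[
\inf_{\pi\in\C_k(\kappa)}\ \sup_\Gamma\ \gap\big(\pi,\N(0,\Gamma)\big)\lesssim\kappa^{-(k-1)/(k+1)} .
\]
For $k=2$, the order $\kappa^{-1/3}$ is attained by $\Gamma=(\Sigma_\pi^{-1}+L\kappa^{-2/3}I_2)^{-1}$.
\item[(c)] With $Q$ ranging over all symmetric laws,
\[
\inf_{\pi\in\C_k(\kappa)}\ \sup_Q\ \gap(\pi,Q)\asymp\frac1{\log\kappa}.
\]
\item[(d)] The log-concave density on $\R^2$ with potential
\begin{equation}\label{eq:V}
V(x,y)=\max_{i=0,1,2,\dots}\big\{4^i\,(2|x|+|y-ix|)-16^i\big\}
\end{equation}
has $\gap(\pi,Q)=0$ for every symmetric law $Q$.
\end{enumerate}
\end{theorem}

A geometrically ergodic reversible chain has a positive gap \citep{RR,RT01}. Part (d) therefore rules out geometric ergodicity for every $Q$. Part (a) shows that, for $k\ge4$, a fixed multiple of the true covariance has a smaller worst-case gap than the isotropic steps of \citet{ALPW}.

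\subsection{Proof of Theorem \ref{thm:one}(a) and (b)}

Set $h=e^{-A}$ and $\omega=0.0504$. Rescale the line so that $a(\pi)=A$, and write $I=I_A$. Let $p$ be the multiple of $\pi$ that equals $h$ at the endpoints of $I$, and let $p^*$ be the same multiple of $\pi^*$. Then $p^*$ is the decreasing rearrangement of $p$, and \eqref{eq:width} becomes
\begin{equation}\label{eq:mass}
\int_Ip=\int_0^Ap^*=1-h .
\end{equation}
Let $\beta_-$ and $\beta_+$ be the values of $|U'|$ at the left and right endpoints of $I$.

\begin{lemma}\label{lem:shape}
We have $1/\beta_-+1/\beta_+\le1$, and $\int_0^\ell p^*\le1-e^{-\ell}$ for $0\le\ell\le A$. In particular, $p\le1$.
\end{lemma}
\begin{proof}
The length of $\{U\le u\}$ is concave and increasing in $u$. Hence $\varphi(\ell)=\ell+\log p^*(\ell)$ is concave, with $\varphi(A)=0$ and $\varphi'(A)=1-(1/\beta_-+1/\beta_+)^{-1}$. If $\varphi'(A)>0$, then $\varphi<0$ on $[0,A)$, which contradicts \eqref{eq:mass}. This proves the first claim.

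The set where $\varphi\ge0$ is an interval that contains $A$. So $p^*(\ell)-e^{-\ell}$ changes sign at most once on $[0,A]$, from negative to nonnegative. Its integral over $[0,A]$ is zero, which gives the second claim. Letting $\ell\to0$ gives the third.
\end{proof}

We split the Dirichlet form as
\[
\iint_{0<y-x\le A}\big(f(y)-f(x)\big)^2\min\{p(x),p(y)\}\,dx\,dy=\mathcal I(f)+\mathcal T_+(f)+\mathcal T_-(f).
\]
Here $\mathcal I$ collects the pairs inside $I$, $\mathcal T_+$ those with $y$ to the right of $I$, and $\mathcal T_-$ those with $x$ to the left of $I$. The three sets of pairs are disjoint because $|I|=A$.

\begin{lemma}\label{lem:tails}
For bounded $f$,
\[
\mathcal T_+(f)+\mathcal T_-(f)\ge0.9\int_{I^c}f^2p-\omega\int_If^2 .
\]
\end{lemma}
\begin{proof}
Translate so that $I=[0,A]$. For pairs counted in $\mathcal T_+$ the minimum equals $p(y)$. Also, $p(x+z)\le e^{-\beta_+z}p(x)$ for $x\ge A$ and $z\ge0$. Given a function $b\ge0$ on $[0,A]$, apply
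\[
\big(f(y)-f(x)\big)^2\ge\frac{b(y-x)}{1+b(y-x)}f(y)^2-b(y-x)f(x)^2
\]
and integrate. This gives
\[
\mathcal T_+(f)\ge g(b,\beta_+)\int_A^\infty f^2p-h\,v(b,\beta_+)\int_If^2,
\]
where
\begin{align*}
g(b,\beta)&=\int_0^A\Big(\frac{b(z)}{1+b(z)}-b(z)e^{-\beta z}\Big)dz,\\
v(b,\beta)&=\sup_{0\le x\le A}\int_0^xe^{-\beta t}\,b(A-x+t)\,dt .
\end{align*}
The mirror bound holds for $\mathcal T_-$. It remains to choose $b$ on each side so that $g\ge0.9$ on both, and the two values of $v$ add up to at most $\omega/h>1.176$. For constant $b$ we have $g\ge Ab/(1+b)-b/\beta$ and $v\le b/\beta$. By symmetry, assume $\beta_+\le\beta_-$.

\noindent\textit{Case 1: $\beta_+\ge3/2$.} Take $b=1$ on both sides. Then $g\ge1.575-2/3>0.9$, and the values of $v$ add up to at most $1$ by Lemma \ref{lem:shape}.

\noindent\textit{Case 2: $1\le\beta_+<3/2$.} By Lemma \ref{lem:shape}, $\beta_-\ge3$ and $1/\beta_-\le\beta_+-1$. On the left take $b=0.52$, so that $g>0.904$ and $v\le0.52(\beta_+-1)$. On the right take $b(z)=e^{0.4z}-1$, so that
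\[
g\ge\int_0^A(1-e^{-0.4z})(1-e^{-0.6z})\,dz>0.901 .
\]
For this $b$, the function $\beta\mapsto v(b,\beta)+0.52(\beta-1)$ is convex. It is below $1.176$ at $\beta=1$ and at $\beta=3/2$ (Appendix \ref{app:v}), and hence in between.
\end{proof}

Inside $I$ the chain is an independence sampler, and the inequality we need reduces to a bound on one explicit integral.

\begin{lemma}\label{lem:core}
For bounded $f$ there is a constant $\bar f$ such that
\[
\mathcal I(f)\ge\int_I(f-\bar f)^2(0.9\,p+\omega).
\]
\end{lemma}
\begin{proof}
For $0\le t\le1$, define the Lipschitz functions
\[
\Psi(t)=\int_I\min\{t,p\},\qquad F(t)=\int_I\min\{t,p\}\,f,\qquad W(t)=\Psi(t)-0.9\,t-\omega .
\]
Let $t\in[h,1]$ and $\ell=|\{p>t\}|$. By Lemma \ref{lem:shape} and \eqref{eq:mass},
\[
\Psi(t)=\ell t+\int_\ell^Ap^*\ge\ell t+e^{-\ell}-h\ge t(1-\log t)-h .
\]
Therefore
\[
W(t)\ge W_0(t):=t(0.1-\log t)-h-\omega\qquad\text{on }[h,1],
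\]
with equality at both endpoints. The concave function $W_0$ is positive at the endpoints, and so on all of $[h,1]$. Put $\chi=F/W$ and $G=F^2/W$ on this interval.

Since $F'(t)=\int_{I\cap\{p>t\}}f$ almost everywhere,
\[
\iint_{I\times I}\min\{p(x),p(y)\}f(x)f(y)\,dx\,dy=\int_If\,F(p)=\int_0^1F'^2 .
\]
Using $W(p)f^2\ge2fF(p)-G(p)$, we obtain
\[
\Delta(f):=\mathcal I(f)-\int_If^2(0.9\,p+\omega)=\int_IW(p)f^2-\int_0^1F'^2\ge\int_0^1F'^2-\int_IG(p).
\]
We evaluate the last two terms. As $|\{p>t\}|=W'(t)+0.9$ on $(h,1)$,
\[
\int_IG(p)=(A-0.9)\,G(h)+0.9\,G(1)+\int_h^1G'W' .
\]
As $F$ is linear on $[0,h]$ and $W(h)=(A-0.9)h-\omega$,
\[
\int_0^hF'^2=F(h)^2/h=(A-0.9-\omega/h)\,G(h).
\]
Finally, $F'^2-G'W'=W^2\chi'^2$. Setting $\eta_0=\omega W_0(h)/h$ and $\eta_1=0.9\,W_0(1)$, we conclude that
\begin{equation}\label{eq:string}
\Delta(f)\ge\int_h^1W^2\chi'^2-\eta_0\chi(h)^2-\eta_1\chi(1)^2 .
\end{equation}

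Subtracting a constant $\bar f$ from $f$ leaves $\mathcal I(f)$ unchanged and subtracts $\bar f\,\Psi/W$ from $\chi$. Since $\Psi/W>0$, we can choose $\bar f$ so that $\eta_0\chi(h)+\eta_1\chi(1)=0$ after the subtraction. Then, by Cauchy--Schwarz,
\[
\eta_0\chi(h)^2+\eta_1\chi(1)^2=\frac{(\chi(1)-\chi(h))^2}{1/\eta_0+1/\eta_1}\le\frac{\int_h^1W_0^{-2}}{1/\eta_0+1/\eta_1}\int_h^1W^2\chi'^2 .
\]
Appendix \ref{app:W} shows that $\int_h^1W_0^{-2}<183<1/\eta_0+1/\eta_1$. So \eqref{eq:string} gives $\Delta(f-\bar f)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}(a)]
Apply Lemma \ref{lem:tails} to $f-\bar f$ and add Lemma \ref{lem:core}. The proposal density equals $1/(2A)$ on $[-A,A]$, so $\mathcal E(f)\ge\frac{0.9}{2A}\var_\pi(f)=\frac17\var_\pi(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}(b)]
Keep the scaling $a(\pi)=A$ and let $X\sim\pi$. By Lemma \ref{lem:shape}, an interval of length $\ell\le A$ has probability at most $(1-e^{-\ell})/(1-h)$. Thus $2|X-\E X|$ stochastically dominates an exponential variable conditioned to lie in $[0,A]$, and
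\[
\var(\pi)\ge\frac{2-h(A^2+2A+2)}{4(1-h)}>0.318 .
\]
Taking the second moment about the midpoint of $I$, and using the exponential decay outside $I$, gives
\[
\var(\pi)\le\frac{A^2}4+\frac h{1-h}\sum_\pm\int_0^\infty(At+t^2)e^{-\beta_\pm t}dt\le\frac{A^2}4+\frac{h(A+2)}{1-h}<2.72 .
\]
With $\sigma^2=3.5^2\var(\pi)$, it follows that $t:=A/\sigma\in[0.54,1.6]$. The density of $\N(0,\sigma^2)$ is at least $2t\phi(t)$ times the uniform density on $[-A,A]$, where $\phi$ is the standard normal density. Since $2t\phi(t)>0.35$ on $[0.54,1.6]$, the claim follows from part (a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}(c)}

We find four test functions that no single step length serves well on average. Let $\pi$ be the standard exponential density, and write $w=e^{-|z|/2}$. For $f_\theta(x)=e^{\theta x}$ with $\theta<1/2$ and $\theta\ne0$, direct integration gives
\[
\frac{D_z(f_\theta)}{\var_\pi(f_\theta)}=\Big(1-\frac1\theta\Big)^2\big(w^{1-2\theta}-w\big)^2 .
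\]
Uniformly in $z$, this is at most $(1+o(1))w^2$ as $\theta\to-\infty$, and at most $(1+o(1))(1-w)^2$ as $\theta\uparrow1/2$. For $\theta=-3$ it equals $\frac{16}9(w-w^7)^2$. For $f(x)=x$ the corresponding ratio is $4w^2\log^2w$. The convex combination
\begin{equation}\label{eq:H}
H(w)=0.328\big(w^2+(1-w)^2\big)+0.228\cdot4w^2\log^2w+0.116\cdot\tfrac{16}9(w-w^7)^2
\end{equation}
satisfies $\max_{[0,1]}H<1/3$ (Appendix \ref{app:H}). So there are functions $f_1,\dots,f_4$ and positive weights $\lambda_i$ with sum $1$ such that
\begin{equation}\label{eq:four}
\sup_z\sum_{i=1}^4\lambda_i\frac{D_z(f_i)}{\var_\pi(f_i)}<\frac13 .
\end{equation}
Integrating against $\frac12Q(dz)$ gives $\sup_Q\gap(\pi,Q)<1/6$.

The seminorm $D_z(f)^{1/2}$ is at most $2\|f\|_{L^2(\pi)}$, so by truncation we may take the $f_i$ in \eqref{eq:four} bounded on $\R$. For bounded $f$, replacing $\pi$ by $\pi'$ changes $D_z(f)$ by at most $8\|f\|_\infty^2\|\pi-\pi'\|_1$, and $\var_\pi(f)$ is also continuous in $\pi$. Hence \eqref{eq:four} persists in an $L^1$ neighbourhood of the exponential density. For small $\delta>0$, this neighbourhood contains the density with potential $x+\delta x^2+\min\{x,0\}^2/\delta$.\qed

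\subsection{Proof of the upper bounds in Theorem \ref{thm:block}}

We use two constructions. The first is a ridge that is invisible to the covariance matrix. Write points as $(x,y)\in\R\times\R^{k-1}$ and increments as $z=(z_1,z')$. Set $n^2=2\kappa/5\ge1$ and
\[
U(x,y)=\sqrt{1+x^2}+\frac{x^2+|y|^2}{n^2}+(r-n)_+^2,\qquad r=\sqrt{x^2/n^2+|y|^2}.
\]
The last term is the squared distance from $(x/n,y)$ to $B(0,n)$, so it is convex and $2$-smooth. Thus $U$ is $2n^{-2}$-strongly convex and $5$-smooth, and $\pi\propto e^{-U}$ belongs to $\C_k(\kappa)$.

We have $U\ge|x|+|y|^2/n^2$ everywhere, and $U\le2$ when $|x|\le1/2$ and $|y|\le n/2$. Together with the symmetries of $U$, this gives
\begin{equation}\label{eq:cov}
\Sigma_\pi=\operatorname{diag}(\sigma_1^2,\sigma_2^2I_{k-1}),\qquad\sigma_1\asymp1,\quad\sigma_2\asymp n,
\end{equation}
and
\begin{equation}\label{eq:overlap}
\int\min\{\pi(\xi),\pi(\xi+z)\}\,d\xi\le2\,\pi\big(|x|\ge|z_1|/2\big)\lesssim e^{-|z_1|/2}.
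\end{equation}
Now consider the point $\xi_0=(2n^2,0)$. The inequality $(r-n)_+^2\ge r^2/2-n^2$ is an equality at $r=2n$. So $U(x,y)\ge\psi(x)+|y|^2/2$ with equality at $\xi_0$, where $\psi(x)=\sqrt{1+x^2}+3x^2/(2n^2)-n^2$. Since $\psi$ is convex and $0\le\psi'(2n^2)\le7$, we get $|\nabla U(\xi_0)|\le7$ and
\begin{equation}\label{eq:ridge}
\pi(\xi_0+z)\le\pi(\xi_0)\,e^{7|z_1|-|z'|^2/2}\qquad\text{for all }z .
\end{equation}
Below we also use the fact that $\var_\pi(f)\ge\frac12\E_\pi f^2$ whenever $f$ vanishes on a set of probability $1/2$.

\begin{proof}[Proof of the upper bound in (b)]
Let $Z=(Z_1,Z')\sim\N(0,\Gamma)$. Put $s=\max\{1,\var(Z_1)^{1/2}\}$. Let $\lambda$ be the smallest eigenvalue of the covariance of $Z'$, with unit eigenvector $e$, and set $\tau=\lambda/s$.

Testing with $f=\langle e,y\rangle$, and using \eqref{eq:cov} and \eqref{eq:overlap}, gives
\begin{equation}\label{eq:tau1}
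\gap\lesssim n^{-2}\,\E\big[\langle e,Z'\rangle^2e^{-|Z_1|/2}\big]\lesssim\tau/n^2 .
\end{equation}
The last step is immediate if $s=1$. If $s>1$, it holds because $\E[\langle e,Z'\rangle^2\mid Z_1]\le\lambda(1+Z_1^2)$ and the density of $Z_1$ is at most $1/s$.

Suppose next that $\tau\ge1$. The acceptance probability $\alpha(\xi)=\E\min\{1,\pi(\xi+Z)/\pi(\xi)\}$ is continuous in $\xi$. Testing with indicators of small balls around $\xi_0$ therefore gives $\gap\le\alpha(\xi_0)$. Write $Z_1=\langle b,Z'\rangle+\zeta$, where $\zeta$ is a centred Gaussian variable independent of $Z'$. Then $\var(\zeta)\le s^2$ and $|b|^2\le s^2/\lambda\le s$, so
\[
7|Z_1|-|Z'|^2/2\le Y-|Z'|^2/4,\qquad Y:=7|\zeta|+49s .
\]
The density of $Z'$ is at most $\lambda^{-(k-1)/2}$. By \eqref{eq:ridge},
\begin{equation}\label{eq:tau2}
\begin{split}
\gap&\le\lambda^{-(k-1)/2}\,\E\int\min\{1,e^{Y-|z'|^2/4}\}\,dz'\\
&\lesssim\lambda^{-(k-1)/2}\,\E\,Y^{(k-1)/2}\lesssim\tau^{-(k-1)/2}.
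\end{split}
\end{equation}
The final bound is trivially true for $\tau<1$ as well. The smaller of \eqref{eq:tau1} and \eqref{eq:tau2} is largest at $\tau=n^{4/(k+1)}$, where it has order $\kappa^{-(k-1)/(k+1)}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in (a)]
Take $f(x,y)=(1-|x-2n^2|)_+$, which vanishes on $\{x\le0\}$. By smoothness, $\pi\gtrsim\pi(\xi_0)$ on $B(\xi_0,1)$, so $\var_\pi(f)\gtrsim\pi(\xi_0)$. A pair of points contributes to $D_z(f)$ only if one of them lies in the support of $f$. Bounding the minimum of the two densities by their geometric mean and using \eqref{eq:ridge}, we obtain
\[
\frac{D_z(f)}{\pi(\xi_0)}\lesssim z_1^2\,e^{7|z_1|/2}\int e^{-|y|^2/4-|y+z'|^2/4}\,dy\lesssim z_1^2\,e^{7|z_1|/2}\,e^{-|z'|^2/8}.
\]
For $c\le\bar c$, integrating against $\N(0,c\Sigma_\pi)$ and using \eqref{eq:cov} gives $\gap\lesssim c(1+c\kappa)^{-(k-1)/2}$.

Over $c\le1$, the supremum of this bound has order $\kappa^{-\min\{1,(k-1)/2\}}$. For $c\ge1$ we have $\tau\gtrsim n^2$, so \eqref{eq:tau2} gives $\gap\lesssim\kappa^{-(k-1)/2}$. As $\pi$ does not depend on $c$, the second upper bound follows.
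\end{proof}

The second construction has a sequence of ridges in different directions, and any given increment is useful for only boundedly many of them.

\begin{proof}[Proof of (d) and of the upper bound in (c)]
Let $V_i$ be the $i$th function in \eqref{eq:V}. For $N\in\{1,2,\dots,\infty\}$, let $V^N=\max_{i\le N}V_i$ and $\pi\propto e^{-V^N}$. The function $V^N$ is finite, convex and even, and $e^{-V^N}$ is integrable because $V^N\ge V_0$.

Fix an integer $1\le i\le N$. Put $\xi_i=4^i(1,i)$ and $T_iz=4^i(z_1,z_2-iz_1)$. We claim that, with $w=T_iz$,
\begin{equation}\label{eq:corner}
\begin{aligned}
V^N(\xi_i+z)&\ge16^i+2w_1+|w_2|&&\text{for all }z,\\
V^N(\xi_i+z)&\le16^i+3&&\text{if }\|w\|_\infty\le1 .
\end{aligned}
\end{equation}
Both bounds hold with $V_i$ in place of $V^N$, which proves the first. For $j\ne i$ and $l=|i-j|$,
\[
V_j(\xi_i)=16^i-4^{i+j}\big((2^l-2^{-l})^2-l\big)\le16^i-l\,4^{i+j}.
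\]
If $\|w\|_\infty\le1$, then $V_j(\xi_i+z)-V_j(\xi_i)\le4^{j-i}(3+l)\le l\,4^{i+j}$. So $V_j(\xi_i+z)\le16^i$, which proves the second.

Define $f_i(\xi_i+z)=(1-\|T_iz\|_\infty)_+$. This function vanishes on $\{x\le0\}$. The second line of \eqref{eq:corner} thus gives $\var_\pi(f_i)\gtrsim16^{-i}e^{-16^i}/\int e^{-V^N}$. For a pair contributing to $D_z(f_i)$, one point lies in the support of $f_i$, and we apply the first line of \eqref{eq:corner} to both points. This yields
\begin{equation}\label{eq:each}
\frac{D_z(f_i)}{\var_\pi(f_i)}\lesssim\min\{1,\|w\|_\infty^2\}\,\min\{1,e^{2|w_1|-|w_2|}\},\qquad w=T_iz .
\end{equation}

Now fix $z\ne0$ and sum over $i$. Let $t_i=|z_2-iz_1|$. At most eight indices satisfy $t_i<4|z_1|$, and each contributes $O(1)$. For the other indices $|w_1|\le|w_2|/4$, so \eqref{eq:each} is $\lesssim\min\{|w_2|,1/|w_2|\}$, where $|w_2|=4^it_i$. These indices form at most two runs of consecutive integers. Along each run $t_{i+1}\ge t_i-|z_1|\ge\frac34t_i$, so $|w_2|$ at least triples at each step. Summing geometric series gives
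\[
\sup_z\sum_{i=1}^N\frac{D_z(f_i)}{\var_\pi(f_i)}\lesssim1 .
\]
Integrating against $Q$ shows that $\gap(\pi,Q)\lesssim1/N$ for finite $N$, and that $\gap(\pi,Q)=0$ for $N=\infty$. This proves (d).

For finite $N$, the function $V^N$ is $\Lambda$-Lipschitz with $\Lambda=(N+3)4^N$, and the supports of the $f_i$ lie in $B(0,\Lambda)$. Set
\[
U(\xi)=\inf_{\xi'}\big\{V^N(\xi')+\Lambda^2|\xi-\xi'|^2\big\}+|\xi|^2/\Lambda^2 .
\]
The infimum is a Moreau envelope. It is convex, even and $2\Lambda^2$-smooth, and it lies between $V^N-1/4$ and $V^N$. So $U$ satisfies \eqref{eq:corner} up to an additive error of $1$, and the same argument gives a gap $\lesssim1/N$ for every $Q$. The condition number of $U$ is at most $\Lambda^4+1$, so for large $\kappa$ we can take $N\asymp\log\kappa$. For bounded $\kappa$ there is nothing to prove.

For $k>2$, take the product with a standard Gaussian on $\R^{k-2}$. This preserves the bound on the condition number. For a function of the first two coordinates, $D_z$ is at most its planar value at $(z_1,z_2)$, so the bound on the gap persists.
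\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{thm:block}}

Let $\pi\in\C_k(\kappa)$, normalize $U$ so that $\min U=U(x_*)=0$, and write $K_u=\{U\le u\}$. By convexity,
\begin{equation}\label{eq:dilate}
K_{tu}-x_*\subset t\,(K_u-x_*)\qquad(t\ge1).
\end{equation}
We use the standard fact that $K_1$ lies between two concentric ellipsoids that are translates of constant multiples of $\Sigma_\pi^{1/2}B(0,1)$. Indeed, by John's theorem there are affine coordinates in which $B(0,1)\subset K_1\subset B(0,k)$. In these coordinates $U\le1$ on $B(0,1)$, and $U(x)\ge|x|/(3k)-1$ by \eqref{eq:dilate}. Hence $\Sigma_\pi\asymp I_k$.

Suppose that $Q$ has a density $q$. Put $u_j=1+(k+2)j$. For a bounded function $f$ and a constant $\bar f$, define
\[
\D_u=\iint_{K_u\times K_u}\big(f(x)-f(y)\big)^2q(x-y)\,dx\,dy,\qquad S_j=\int_{K_{u_j}}(f-\bar f)^2\quad(j\ge1),
\]
and set $S_0=0$.

\begin{lemma}\label{lem:levels}
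Suppose that for each bounded $f$ there is $\bar f$ such that
\begin{equation}\label{eq:rec}
S_j\le R\,\D_{u_j+1}+2^{k+1}S_{j-1}\qquad\text{for all }j\ge1 .
\end{equation}
Then $\gap(\pi,Q)\gtrsim1/R$.
\end{lemma}
\begin{proof}
Multiply \eqref{eq:rec} by $e^{-u_j}$ and sum over $j$. The sums are finite by \eqref{eq:dilate}, and $2^{k+1}e^{-(k+2)}\le1/2$. Hence $\sum_je^{-u_j}S_j\le2R\sum_je^{-u_j}\D_{u_j+1}$. By monotonicity in $u$,
\[
\int(f-\bar f)^2e^{-U}=\int_0^\infty e^{-u}\int_{K_u}(f-\bar f)^2\,dx\,du\lesssim R\int_0^\infty e^{-u}\D_u\,du .
\]
The last integral equals $2\mathcal E(f)\int e^{-U}$.
\end{proof}

To verify \eqref{eq:rec} for Gaussian proposals, we move points towards the centre through tubes that widen along the way.

\begin{lemma}\label{lem:path}
Let $Q=\N(0,I_k)$. Suppose that $B(0,2)\subset K_1$ and that $U$ is $\varepsilon^{-2}$-smooth, where $0<\varepsilon\le1$. Let $u\ge1$, $o\in\frac12K_1$ and $0<s<1$, and let $n\ge s\diam K_u$ be an integer. Then
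\[
\int_{K_u}\big(f(x)-f((1-s)x+so)\big)^2dx\lesssim\frac{\D_{u+1}}{(1-s)^k}\Big(\sum_{i=0}^n\max\{\varepsilon,is/n\}^{-(k-1)/2}\Big)^2 .
\]
\end{lemma}
\begin{proof}
Write $K=K_{u+1}$. For $y\in K$, let $v(y)=|K\cap B(y,1)|$, and let $g(y)$ be the average of $f$ over $K\cap B(y,1)$. If $y,w\in K$ and $|y-w|\le1$, convexity gives $v(y)\ge2^{-k}|K\cap B(y,2)|\ge2^{-k}v(w)$. Therefore
\begin{equation}\label{eq:doubling}
\int_{K\cap B(w,1)}\frac{dy}{v(y)}\le2^k\qquad(w\in K).
\end{equation}

For $x\in K_u$, put $s_i=is/n$, $y_i=(1-s_i)x+s_io$ and $r_i=\max\{\varepsilon,s_i\}$. Then $y_i\in K_u$ and $|y_{i+1}-y_i|\le1$. We claim that
\begin{equation}\label{eq:vol}
v(y_i)\gtrsim r_i^{k-1}.
\end{equation}
Since $B(o,1)\subset K_1$, we have $B(y_i,s_i)\subset K_u$. By smoothness, $K$ also contains the half-ball $\{y_i+z:|z|\le\varepsilon,\ \langle\nabla U(y_i),z\rangle\le0\}$. So the convex set $K\cap B(y_i,1)$ contains a ball of radius $r_i/2$. It also contains a segment of length $1$, because $K\supset B(0,2)$. Hence it contains a cone of height $1/2$ over an equatorial disc of that ball, which proves \eqref{eq:vol}.

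Let $\gamma(w)=\int_{K\cap B(w,3)}(f(w)-f(w'))^2dw'$, so that $\int_K\gamma\lesssim\D_{u+1}$. By Jensen's inequality,
\begin{align*}
\big(f(y_i)-g(y_i)\big)^2&\le\frac{\gamma(y_i)}{v(y_i)},\\
\big(g(y_i)-g(y_{i+1})\big)^2&\le\frac1{v(y_i)\,v(y_{i+1})}\int_{K\cap B(y_i,1)}\gamma .
\end{align*}
Apply \eqref{eq:vol} to $v(y_i)$ in the first line and to $v(y_{i+1})$ in the second. Integrate over $x\in K_u$, change variables from $x$ to $y_i$, and use \eqref{eq:doubling} in the second line. Both integrals are then $\lesssim(1-s)^{-k}r_i^{-(k-1)}\D_{u+1}$. The triangle inequality in $L^2(K_u)$ along $f(y_0),g(y_0),\dots,g(y_n),f(y_n)$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:gauss}
Let $Q$, $U$ and $\varepsilon$ be as in Lemma \ref{lem:path}, and set $n_j=\lceil\diam(K_{u_j})/j\rceil$. Then the $j$th inequality in \eqref{eq:rec} holds with $R$ replaced by some $R_j\lesssim n_j^2\varepsilon^{-(k-1)}$. If $k=2$, we can also ensure that
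\[
R_j\lesssim\varepsilon^{-1}+n_j^2\min\{j,\varepsilon^{-1}\}.
\]
For $j\ge2$ the constant $\bar f$ is arbitrary, and for $j=1$ it is the average of $f$ over $K'=\frac12K_1$.
\end{proposition}
\begin{proof}
We take $R_j$ to be a constant multiple of
\[
\Big(\sum_{i=0}^{n_j}\max\Big\{\varepsilon,\frac i{jn_j}\Big\}^{-(k-1)/2}\Big)^2 .
\]
The first stated bound is immediate. The second follows from the first and from $\sum_{i=1}^n(jn/i)^{1/2}\le2n\sqrt j$.

Let $j\ge2$. Since $U(0)\le1$, the map $x\mapsto(1-1/j)x$ sends $K_{u_j}$ into $K_{u_{j-1}}$, and its Jacobian is at least $2^{-k}$. Thus
\[
S_j\le2\int_{K_{u_j}}\big(f(x)-f((1-1/j)x)\big)^2dx+2^{k+1}S_{j-1},
\]
and Lemma \ref{lem:path} applies with $s=1/j$ and $o=0$.

Let $j=1$. Lemma \ref{lem:path} with $u=u_1$ and $s=1/2$ gives
\[
\int_{K'}(f-\bar f)^2\le\frac2{|K'|}\iint_{K'\times K'}\Big(f(x)-f\Big(\frac{x+o}2\Big)\Big)^2dx\,do\lesssim R_1\D_{u_1+1}.
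\]
Next take $s=1-1/(2u_1)$ and $o=\frac{u_1-1}{2u_1-1}x_*\in K'$. By \eqref{eq:dilate}, the map $x\mapsto(1-s)x+so$ sends $K_{u_1}$ into $K'$, and its Jacobian is $(2u_1)^{-k}$. One more application of Lemma \ref{lem:path} gives $S_1\lesssim R_1\D_{u_1+1}+\int_{K'}(f-\bar f)^2$.
\end{proof}

The gap is unchanged when an affine map is applied to the target and its linear part is applied to $Q$. Also, comparing densities shows that $\gap(\pi,\N(0,\Gamma))\ge\delta^k\gap(\pi,\N(0,\delta^2\Gamma))$ for $0<\delta\le1$. So we are free to shrink a Gaussian proposal by a constant factor.

\begin{proof}[Proof of the lower bounds in (a)]
We may assume that $c$ is below a small constant. In coordinates where $c\Sigma_\pi=I_k$, the set $K_1$ has inradius and diameter of order $c^{-1/2}$. After a translation $B(0,2)\subset K_1$, and $n_j\lesssim c^{-1/2}$ by \eqref{eq:dilate}. In the original coordinates $\Sigma_\pi\preceq\mu^{-1}I_k$ by the Brascamp--Lieb inequality, so the transformed potential is $c\kappa$-smooth. Proposition \ref{prop:gauss} with $\varepsilon=(1+c\kappa)^{-1/2}$ and Lemma \ref{lem:levels} give the first lower bound. The choices $c=1$ and $c=1/\kappa$ give the second.
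\end{proof}

\begin{proof}[Proof of the lower bound in (b)]
Let $k=2$, scale so that $L=1$, and put $\rho=\kappa^{1/3}$. For a small constant $\delta$, pass to coordinates in which $\delta^2\Gamma=I_2$. In terms of the old coordinates, the new norm is
\[
\|z\|^2=\delta^{-2}\big(|\Sigma_\pi^{-1/2}z|^2+|z|^2/\rho^2\big).
\]
In this norm $K_1$ contains a ball of radius $2$ and $U$ is $\rho^2$-smooth, so we take $\varepsilon=1/\rho$. Strong convexity bounds the old diameter of $K_u$ by $\sqrt{8\kappa u}$. Together with \eqref{eq:dilate}, this shows that its new diameter is $\lesssim u+\sqrt{\kappa u}/\rho=u+\sqrt{\rho u}$. Hence $n_j^2\lesssim1+\rho/j$, and
\[
R_j\lesssim\rho+(1+\rho/j)\min\{j,\rho\}\le3\rho .
\]
Lemma \ref{lem:levels} gives $\gap\gtrsim\kappa^{-1/3}$.
\end{proof}

\begin{proof}[Proof of the lower bound in (c)]
Translate and scale so that $x_*=0$ and $L=1/2$. Then $B(0,2)\subset K_1$ and $\diam K_u\lesssim\sqrt{\kappa u}$. Let $J\asymp\log\kappa$ be the least integer with $2^J\ge1+(k+2)\kappa$. Let $Q$ be the equally weighted mixture of $\N(0,I_k)$ and the uniform laws on the symmetric sets $K_{2^i}-K_{2^i}$, $1\le i\le J$. We verify \eqref{eq:rec} with $R\lesssim J$, taking $\bar f$ to be the average of $f$ over $K_{u_1}$.

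For $j>\kappa$, apply Proposition \ref{prop:gauss} to the Gaussian component, with $\varepsilon=1$ and $n_j\lesssim1$.

For $j\le\kappa$, choose $i\le J$ with $u_j\le2^i<2u_j$. Every convex body satisfies $|K-K|\le4^k|K|$ \citep{RS}. Together with \eqref{eq:dilate}, this gives
\[
q\gtrsim\frac1{J\,|K_{u_j}|}\qquad\text{on }K_{u_j}-K_{u_j}.
\]
For $j=1$, it follows at once that $S_1\lesssim J\D_{u_1}$. For $j\ge2$, integrate
\[
(f(x)-\bar f)^2\le2(f(x)-f(y))^2+2(f(y)-\bar f)^2
\]
over $x\in K_{u_j}$ and average over $y\in K_{u_{j-1}}$. Since $|K_{u_j}|\le2^k|K_{u_{j-1}}|$ by \eqref{eq:dilate}, this yields \eqref{eq:rec}. Lemma \ref{lem:levels} completes the proof.
\end{proof}

\section{Metropolis-within-Gibbs}

We now transfer these bounds to MwG.

\subsection{Notation and definitions}

Let $d=Mk$, and split $x\in\R^d$ into blocks $x_1,\dots,x_M\in\R^k$. The kernel $P^{\mathrm{GS}}$ picks $m$ uniformly and redraws $x_m$ from its conditional law $\pi(\cdot\mid x_{-m})$.

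A \emph{tuning rule} is a measurable map $\nu\mapsto Q_\nu$ from densities on $\R^k$ to symmetric increment laws. Given a rule, the kernel $P^{\mathrm{MwG}}$ picks $m$ uniformly and makes one RWM step for $\nu=\pi(\cdot\mid x_{-m})$ with increments $Q_\nu$. The rule may use complete knowledge of $\nu$ and $\kappa$. Its \emph{price} is
\[
\sup_{\pi\in\C_d(\kappa)}\frac{\gap(P^{\mathrm{GS}})}{\gap(P^{\mathrm{MwG}})}.
\]

\subsection{The price of RWM updates}

\begin{theorem}\label{thm:mwg}
The following statements hold for every $M\ge1$ and $\kappa\ge3$.
\begin{enumerate}
\item[(a)] Let $k=1$. The rule of Theorem \ref{thm:one}(a) has price at most $7$, and that of Theorem \ref{thm:one}(b) has price at most $20$. If $\kappa$ exceeds an absolute constant, every rule has price greater than $6$.
\item[(b)] Let $k\ge2$. The infimum of the price over all rules has order $\log\kappa$. For fixed $c>0$, the rule $Q_\nu=\N(0,c\Sigma_\nu)$ has price of order $\kappa^{(k-1)/2}$. Every Gaussian rule has price $\gtrsim\kappa^{(k-1)/(k+1)}$, and this order is attained when $k=2$.
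\end{enumerate}
\end{theorem}
\begin{proof}
By Theorems \ref{thm:one} and \ref{thm:block}, it suffices to show that the price of a rule equals
\[
\Big[\inf_{\nu\in\C_k(\kappa)}\gap(\nu,Q_\nu)\Big]^{-1}.
\]
The conditionals of any $\pi\in\C_d(\kappa)$ lie in $\C_k(\kappa)$, so the price is at most this number by \eqref{eq:decomp}. Conversely, let $\nu\in\C_k(\kappa)$ and $\pi=\nu^{\otimes M}\in\C_d(\kappa)$. Then $\gap(P^{\mathrm{GS}})=1/M$ by tensorization of the variance. Testing with functions of $x_1$ alone gives $\gap(P^{\mathrm{MwG}})\le\gap(\nu,Q_\nu)/M$.
\end{proof}

\begin{remark}[Absolute bounds]
\citet[Corollary 3.7]{ALZ} proved that $\gap(P^{\mathrm{GS}})\ge1/(\kappa^*M)$, where $\kappa^*\le\kappa$ is the coordinate-wise condition number. For scalar updates, Theorem \ref{thm:one} and \eqref{eq:decomp} therefore give $\gap(P^{\mathrm{MwG}})\ge1/(7\kappa^*d)$ with uniform proposals. They give $1/(20\kappa^*d)$ for the Gaussian algorithm of \citet{SZ} with $c=3.5^2$. For $k\ge4$, the product targets above show that covariance matching can have gap $O(\kappa^{-3/2}/d)$.
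\end{remark}

\begin{remark}[Scope of the results]
The optimal scalar price is located in $(6,7]$, but its exact value is not determined here. For $k\ge3$, the exponent of $\kappa$ for the best Gaussian rule is only shown to lie between $(k-1)/(k+1)$ and $1$. The ridges in Theorem \ref{thm:block} carry very little probability. They control the spectral gap and the worst-case asymptotic variance, but they do not imply slow mixing to a fixed accuracy from a warm start.
\end{remark}

\appendix
\section{Computation of the constants}

Throughout, $A=3.15$, $h=e^{-A}=0.0428521\ldots$ and $\omega=0.0504$.

\subsection{The constant in Lemma \ref{lem:tails}}\label{app:v}
Let $b(z)=e^{0.4z}-1$ and $E=e^{0.4A}=3.52542\ldots$. The integral that defines $v(b,\beta)$ equals
\[
\frac E{\beta-0.4}\big(e^{-0.4x}-e^{-\beta x}\big)-\frac{1-e^{-\beta x}}\beta .
\]
Maximizing over all $x\ge0$ gives
\[
v(b,\beta)\le\frac1\beta\bigg[E\Big(\frac{0.4E}{\beta E-\beta+0.4}\Big)^{0.4/(\beta-0.4)}-1\bigg].
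\]
Hence $v(b,1)<1.168$ and $v(b,3/2)+0.26<0.9155+0.26<1.176$.

\subsection{The integral in Lemma \ref{lem:core}}\label{app:W}
The concave function $W_0$ lies above its chords, so
\[
\int_s^tW_0^{-2}\le\frac{t-s}{W_0(s)W_0(t)}.
\]
The table lists $W_0$ rounded down, and this bound for consecutive nodes rounded up.
\begin{center}
\begin{tabular}{ccr}
\hline
$t$ & $W_0(t)$ & bound\\
\hline
$h$ & $0.046017$ & \\
$0.08$ & $0.116806$ & $6.92$\\
$0.15$ & $0.206315$ & $2.91$\\
$0.25$ & $0.278321$ & $1.75$\\
$0.50$ & $0.303321$ & $2.97$\\
$0.75$ & $0.197509$ & $4.18$\\
$0.90$ & $0.091572$ & $8.30$\\
$0.97$ & $0.033293$ & $22.97$\\
$0.99$ & $0.015697$ & $38.28$\\
$1$ & $0.006747$ & $94.43$\\
\hline
\end{tabular}
\end{center}
The last column adds up to $182.71$. On the other side, $W_0(h)<0.046018$ and $W_0(1)<0.006748$, so $1/\eta_0>18.4$ and $1/\eta_1>164.6$.

\subsection{The maximum of \eqref{eq:H}}\label{app:H}
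We have $H(0)=H(1)=0.328$. At $w=0.1,0.2,\dots,0.9$, the values of $H$, rounded up, are
\[
0.320,\ 0.326,\ 0.328,\ 0.326,\ 0.324,\ 0.324,\ 0.326,\ 0.324,\ 0.314 .
\]
Moreover,
\begin{align*}
(4w^2\log^2w)''&=8(\log^2w+3\log w+1)\ge-10,\\
\big(\tfrac{16}9(w-w^7)^2\big)''&=\tfrac{16}9(2-112w^6+182w^{12})\ge-27.1,
\end{align*}
so $H''\ge-4.2$. Between consecutive grid points, $H$ therefore exceeds its linear interpolant by at most $4.2\cdot0.1^2/8$. Thus $\max H\le0.33325<1/3$.

\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2024)]{ALPW}
C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34(4):4022--4071, 2024.

\bibitem[Ascolani et~al.(2024)]{ALZ}
F.~Ascolani, H.~Lavenant and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

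\bibitem[Ascolani et~al.(2026)]{ARZ}
F.~Ascolani, G.~O. Roberts and G.~Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. \emph{J. R. Stat. Soc. Ser. B}, qkaf084, 2026.

\bibitem[Diaconis and Stroock(1991)]{DS}
P.~Diaconis and D.~Stroock. Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} 1(1):36--61, 1991.

\bibitem[Haario et~al.(2001)]{HST}
H.~Haario, E.~Saksman and J.~Tamminen. An adaptive Metropolis algorithm. \emph{Bernoulli} 7(2):223--242, 2001.

\bibitem[Hird and Livingstone(2023)]{HL}
M.~Hird and S.~Livingstone. Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. arXiv:2312.04898, 2023.

\bibitem[Jarner and Hansen(2000)]{JH}
S.~F. Jarner and E.~Hansen. Geometric ergodicity of Metropolis algorithms. \emph{Stochastic Process. Appl.} 85(2):341--361, 2000.

\bibitem[Jarner and Yuen(2004)]{JY}
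S.~F. Jarner and W.~K. Yuen. Conductance bounds on the $L^2$ convergence rate of Metropolis algorithms on unbounded state spaces. \emph{Adv. Appl. Probab.} 36(1):243--266, 2004.

\bibitem[Kannan et~al.(1997)]{KLS}
R.~Kannan, L.~Lov\'asz and M.~Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. \emph{Random Structures Algorithms} 11(1):1--50, 1997.

\bibitem[{\L}atuszy\'nski and Rudolf(2014)]{LR}
K.~{\L}atuszy\'nski and D.~Rudolf. Convergence of hybrid slice sampling via spectral gap. arXiv:1409.2709, 2014.

\bibitem[Liu(1996)]{Liu}
J.~S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. \emph{Stat. Comput.} 6:113--119, 1996.

\bibitem[Mengersen and Tweedie(1996)]{MT}
K.~L. Mengersen and R.~L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.} 24(1):101--121, 1996.

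\bibitem[Qin(2025)]{Qin}
Q.~Qin. On spectral gap decomposition for Markov chains. arXiv:2504.01247, 2025.

\bibitem[Qin et~al.(2025)]{QJW}
Q.~Qin, N.~Ju and G.~Wang. Spectral gap bounds for reversible hybrid Gibbs chains. \emph{Ann. Statist.} 53(4):1613--1638, 2025.

\bibitem[Roberts and Rosenthal(1997)]{RR}
G.~O. Roberts and J.~S. Rosenthal. Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2:13--25, 1997.

\bibitem[Roberts and Tweedie(1996)]{RT96}
G.~O. Roberts and R.~L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika} 83(1):95--110, 1996.

\bibitem[Roberts and Tweedie(2001)]{RT01}
G.~O. Roberts and R.~L. Tweedie. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. \emph{J. Appl. Probab.} 38A:37--41, 2001.

\bibitem[Rogers and Shephard(1957)]{RS}
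C.~A. Rogers and G.~C. Shephard. The difference body of a convex body. \emph{Arch. Math.} 8:220--233, 1957.

\bibitem[Secchi and Zanella(2025)]{SZ}
C.~Secchi and G.~Zanella. Spectral gap of Metropolis-within-Gibbs under log-concavity. arXiv:2509.26175, 2025.

\end{thebibliography}

\end{document}
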